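# Sharp Approximation Thresholds for Covering Trees in General Networks with Stretched Service Distances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Maximal Indirect Covering Tree problem trades the length of a tree against the population lying near it. Boffey gave efficient methods for tree networks, allowed cover to be attenuated by distance, and showed that the problem is NP-hard in general. Here the efficient frontier is approximated on arbitrary $n$-node networks, with arbitrary nonincreasing attenuation, when service distances may be stretched by a fixed factor $\lambda>1$. For fixed $\varepsilon>0$, the cover of any efficient solution can then be matched in polynomial time with $(1+\varepsilon)\ln n+O(1)$ times its length. A fraction $1-e^{-t}$ of that cover can be obtained with $(1+\varepsilon)t+O(1)$ times its length. For $\lambda<2$ the terms $\ln n$ and $t$ are best possible unless P = NP, while for $\lambda>2$ a constant factor suffices. Without stretch, a fixed computable attenuation function permits constant factors in both objectives if doubling the distance reduces it by at most a constant factor. Under randomized Gap-ETH, this condition is also necessary.

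**Key Words:** location, covering tree, efficient frontier, approximation, group Steiner tree.

**AMS subject classification:** 90B80, 90C27, 90C35, 68W25.

## 1 Introduction

Hutson and ReVelle (1989, 1993) asked how a tree-shaped facility, such as a system of roads, should be placed so as to be short and yet lie close to a large population. When the underlying network is itself a tree, a weighted combination of the two objectives can be optimized quickly (Kim et al., 1996; Boffey, 1998; Spoerhase, 2010). Boffey closed his paper with two extensions. He let the level of cover fall with distance, and he questioned the restriction to tree networks, proving that the problem becomes NP-hard without it. The present paper takes both extensions together and asks how closely the efficient frontier can still be approached.

Let $(V,E)$ be a connected undirected network with $n$ nodes, positive arc lengths $d_e$, shortest path distance $d$ and an anchor node $\mathcal A$. Node $i$ has a population $c_i\ge0$ and a nonincreasing attenuation function $h_i\ge 0$. The classical model has $h_i(x)=1$ up to a service distance $S$ and $h_i(x)=0$ beyond it. All data, including the values $h_i(d(i,v))$, are rational and are part of the input. Over trees $T$ containing $\mathcal A$, the problem is

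$$\text{maximize } F(T)=\sum_{i\in V}c_ih_i(d(i,T)),\qquad \text{minimize } \ell(T)=\sum_{e\in T}d_e ,$$

where $d(i,T)$ is the distance from $i$ to the nearest node of $T$. Solution trees are always anchored below; the algorithms extend to the floating form by trying each anchor. A pair $(L,C)$ is *attainable* if some tree has $\ell(T)\le L$ and $F(T)\ge C$. Every efficient solution, extreme or not, gives such a pair.

The classical model already contains the group Steiner tree problem, in which a shortest tree meeting each of several node sets is required. To see this, join a new populated node to the members of each set by arcs of a very large length $S$. Polylogarithmic ratios are known for that problem and its relatives (Garg et al., 2000; Călinescu and Zelikovsky, 2005), and have recently been sharpened (arXiv:2612.22610 and 2612.22755). However, a ratio of $\log^{2-\varepsilon}n$ is impossible unless NP has quasi-polynomial Las Vegas algorithms (Halperin and Krauthgamer, 2003).

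This reduction depends on telling a distance of $S$ from one only minutely larger. We therefore define the cover *with stretch* $\lambda$ by

$$F_\lambda(T)=\sum_{i\in V}c_ih_i\big(d(i,T)/\lambda\big).$$

Given an attainable pair $(L,C)$, which is still defined without stretch, we seek a short tree with $F_\lambda(T)\ge C$. The table shows the resulting picture. Its last two rows are proved here, with constants and running times that depend on the fixed numbers $\lambda$ and $\varepsilon$.

| Stretch | Ratio $\ell(T)/L$ in polynomial time |
|---|---|
| $\lambda=1$ | not $\log^{2-\varepsilon}n$, under the assumption above |
| $1<\lambda<2$ | $(1+\varepsilon)\ln n+O(1)$, but not $(1-\varepsilon)\ln n+O(1)$ unless P = NP |
| $\lambda>2$ | $O(1)$ |

Thus the slightest stretch brings the problem down to the threshold of ordinary set covering, including the leading constant. The requirement of connectedness contributes only an additive term. The same holds along the whole trade-off between length and the fraction of $C$ obtained.

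The closest earlier result is that of Marathe et al. (1996), who obtained a constant factor for stretch above 2 when *every* node must be covered. For unit lengths and $S=1$, Guha and Khuller (1998) obtained the set covering constant when every node must be covered, and Khuller et al. (2014) obtained a logarithmic ratio for partial cover. In the present problem the nodes to be covered must be chosen, and one arc may serve demand at many different distance scales.

Section 2 gives a preliminary algorithm with constant losses. Section 3 shows that, once a cheap tree passes roughly near the demand, what remains is almost exactly a set covering problem. The two are combined in section 4. Section 5 gives the lower bounds and treats attenuation without stretch.

## 2 A First Algorithm

It is convenient to work with a more general form of demand. Fix a rational $\delta\in(0,1/2]$ and suppose $L>0$.

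**Definition 2.1.** A *zone* $j$ consists of a nonempty node set $Z_j$, a *centre* $v_j\in V$, a *radius* $r_j\ge0$ and a weight $a_j\ge0$, where every node of $Z_j$ is within $r_j$ of $v_j$. A node set or tree *meets* $j$ if it has a node in $Z_j$. It *approaches* $j$ if it has a node within $\delta r_j$ of $Z_j$.

The difficulty in valuing a route is that it may return to the same zone many times. Routes which move steadily away from their starting point cannot do so. Such routes were used for direct cover by Blum et al. (2007).

**Definition 2.2.** A *ray of range* $R$ is a node sequence $z_0,\dots,z_s$ such that, with $f(v)=d(z_0,v)$,

$$0<d(z_i,z_{i+1})\le 2\big(f(z_{i+1})-f(z_i)\big)\quad(0\le i<s),\qquad f(z_s)\le R .$$

The range must be a positive distance between two nodes, and at most $L$. Zone $j$ is *counted at* $z_i$ if

1. $\delta r_j\le2R$ and $z_i$ approaches $j$; and
2. $r_j=0$, or $i=s$, or the interval $(f(z_i),f(z_{i+1})]$ contains a multiple of $\delta r_j/4$.

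The *score* of a ray, relative to a set of zones, is the sum over $i$ of the weight of those zones counted at $z_i$.

Joining consecutive nodes of a ray by shortest paths costs at most $2R$. Also, a ray counts any zone at most $\mu=13/\delta$ times. For $r_j=0$ this holds because its nodes are distinct. For $r_j>0$, the nodes at which $j$ is counted have distinct values of $\lfloor 4f/(\delta r_j)\rfloor$, and their values of $f$ are within $3r_j/2$ of $f(v_j)$. There are therefore at most $12/\delta+2\le\mu$ of them.

For given $z_0$ and $R$, a ray of greatest score is found by a longest path calculation in an acyclic network.

**Lemma 2.1.** *For any tree $T^*$ with $\ell(T^*)\le L$ there are rays of total range at most $4L$ which count every zone met by $T^*$ and not approached by $\mathcal A$.*

*Proof.* Traverse $T^*$ by a walk $w_0=\mathcal A,w_1,\dots$ of length at most $2L$. For a run $B$ of consecutive positions, let $\ell(B)$ be the length walked within it. Let $R(B)$ be the greatest distance from its first node to any of its nodes.

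Starting with the whole walk, split each run $B$ having at least two positions as follows. Let $p_0$ be its first position and let $f(v)=d(w_{p_0},v)$. Given $p_i$, let $p_{i+1}$ be the first later position $p$ of $B$, if any, for which

$$f(w_p)-f(w_{p_i})\ge\tfrac12\max_{p_i\le l\le p}d(w_{p_i},w_l).$$

The selected nodes form a ray of range $R(B)$. Split $B$ into runs $B_i$ beginning at the positions $p_i$, and treat these in the same way. Since $p_1=p_0+1$, the process terminates.

We claim that the values of $R$ for $B$ and all its descendants sum to at most $2\ell(B)-R(B)$. This is trivial for a single position. Otherwise let $g_i$ be the length of the step from $B_i$ to $B_{i+1}$. Within $B_i$, the function $f$ exceeds $f(w_{p_i})$ by at most $R(B_i)/2$, since no further position was selected there. Hence

$$R(B)\le\tfrac12\sum R(B_i)+\sum g_i .$$

By induction, the sum in question is at most

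$$R(B)+\sum\big(2\ell(B_i)-R(B_i)\big)=R(B)+2\ell(B)-2\sum g_i-\sum R(B_i)\le2\ell(B)-R(B).$$

The total range is thus at most $4L$.

Now let $w_l\in Z_j$, where $\mathcal A$ does not approach $j$. The nested runs containing position $l$ begin with $R>\delta r_j$ and end with $R=0$. Let $B'$ be the first with $R(B')\le\delta r_j/2$, and let $B$ be its parent. Then $\delta r_j\le 2R(B)$. The first node $z$ of $B'$ lies on the ray of $B$, within $\delta r_j/2$ of $w_l$.

Follow this ray from $z$ to the first node $z'$ satisfying condition 2, possibly $z$ itself. Then $f(z')-f(z)\le\delta r_j/4$, so $d(z,z')\le\delta r_j/2$. Consequently $z'$ approaches $j$, and $j$ is counted there. ∎

We use the following result of Friggstad and Swamy (2017). Given nonnegative node prizes and a length limit, one can find in polynomial time a walk from $\mathcal A$ within the limit which collects at least one third of the best possible prize. The device of assigning prizes greedily before solving such a direct problem is taken from Khuller et al. (2014).

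**Theorem 2.1.** *Given $L$ and a set $J$ of zones, one can find in polynomial time a tree of length at most $5\mu^2L$ with the following property. The weight of the zones of $J$ that it approaches is at least one sixth of the weight of those met by any tree $T^*$ with $\ell(T^*)\le L$.*

*Proof.* Discard the zones approached by $\mathcal A$, since every tree approaches them. Repeatedly choose a ray with the greatest ratio of score to range, relative to the unassigned zones of $J$, and assign to it those which it counts. Stop when all scores are zero.

For each chosen ray, attach a new node to its first node by an arc of length $2R$. Give the new node a prize equal to the assigned weight. Apply the quoted result with limit $5\mu^2L$, replace each new arc used by its ray, and take a spanning tree.

Let $W$ be the weight of the undiscarded zones of $J$ met by $T^*$. It suffices to show that some walk within the limit collects $W/2$. While more than $W/2$ of this weight is unassigned, Lemma 2.1 supplies a ray with ratio at least $W/(8L)$. Each ray chosen during this period therefore has prize at least $WR/(8\mu L)$. Those among them which receive a zone met by $T^*$ have total prize at least $W/2$. Take these one at a time until their prizes reach $W/2$. Their total range is at most $4\mu L+L$.

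If such a ray receives the zone $j$ met by $T^*$, then its first node is within $5r_j/2+R\le5R/\delta+R$ of $T^*$. A return trip from $T^*$ to its prize costs at most $10R/\delta+6R\le\mu R$. A traversal of $T^*$ with these trips has length at most $2L+\mu(4\mu+1)L\le5\mu^2L$. ∎

Merely repeating this algorithm would pay its large constant every time the shortfall in cover is halved. The next two sections arrange for it to be paid only a bounded number of times.

## 3 Backbones and Spurs

Let $x_e$ indicate that arc $e$ is used and $y_j$ that zone $j$ is met. Write $\partial Q$ for the set of arcs leaving a node set $Q$. A tree of length at most $L$ meeting zones of weight at least $C$ satisfies

$$\sum_e d_ex_e\le L,\qquad\sum_ja_jy_j\ge C, \tag{1}$$

$$\sum_{e\in\partial Q}x_e\ge y_j\qquad\forall j,\ \forall Q \text{ with } Z_j\subseteq Q\subseteq V\setminus\{\mathcal A\}, \tag{2}$$

$$0\le x_e\le1,\qquad 0\le y_j\le1. \tag{3}$$

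Constraints (2) can be checked by minimum cut calculations. The first lemma is a fractional version of the construction of Marathe et al. (1996).

**Lemma 3.1.** *Let $(x,y)$ satisfy (1)–(3), and let $\mathcal H$ be a set of zones with $y_j\ge1/2$. One can find in polynomial time a tree $T_0$, the* backbone, *such that $\ell(T_0)\le10L/\delta$ and $d(v_j,T_0)\le(2+\delta)r_j$ for all $j\in\mathcal H$.*

*Proof.* Put $r'_j=(1+\delta/2)r_j$ and scan $\mathcal H$ in order of nondecreasing radius. Select $j$ unless $d(v_j,\mathcal A)\le r'_j$, or $d(v_i,v_j)\le r'_i+r'_j$ for some $i$ already selected. Any tree through $\mathcal A$ and the selected centres satisfies the distance requirement.

Regard arcs as line segments. The balls of radius $r'_j$ about the selected centres are disjoint and avoid $\mathcal A$. Apply (2) to $Q=\{v: d(v_j,v)\le s\}$ and integrate over $r_j\le s<r'_j$. The values of $s$ for which an arc belongs to $\partial Q$ have measure at most the length of that arc inside the $j$th ball. Summing over the selected zones gives $\sum\delta r_j/4\le L$.

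By (2), capacities $2x$ support a unit flow from $\mathcal A$ to each selected $Z_j$. Extending that flow to $v_j$ requires extra capacity costing at most $r_j$. The cut relaxation of the Steiner tree problem on $\mathcal A$ and the selected centres therefore has value at most $2L+4L/\delta$. The algorithm of Goemans and Williamson (1995) finds a tree of at most twice this value. ∎

Let $J$ be the set of zones of $\mathcal H$ which $T_0$ does not approach. These have positive radii, and

$$\delta r_j<d(u,T_0)\le4r_j\qquad\forall j\in J,\ \forall u\in Z_j. \tag{4}$$

So the scale of a remaining zone can be read from its distance to the backbone. Zones of very different scales must then be met by different parts of an optimal tree. This is what will prevent the same length from being paid for at many scales.

Fix a rational $\varepsilon\in(0,1/2]$ and put

$$q=\lceil\max(4/\delta,\,8/\varepsilon)\rceil,\qquad M=\lceil8/\varepsilon\rceil+2,\qquad K=3q^M .$$

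**Definition 3.1.** A *spur* is a pair $(X,i)$, where $X$ is a set of at most $K$ nodes and $i$ is an integer. It *serves* those zones $j\in J$ which are approached by $X$ and have $q^i<r_j\le q^{i+M}$. Its *cost* is the least total length of arcs which connect all of $X$ to $T_0$.

Only spurs serving at least one zone are considered, and these have positive cost. There are polynomially many. Each cost is that of a Steiner tree on at most $K+1$ terminals after $T_0$ is contracted, and can be calculated in polynomial time (Dreyfus and Wagner, 1971).

**Lemma 3.2.** *Let prices $\pi_j\ge0$, $j\in J$, be such that each spur of cost at most $2L$ serves zones of total price at most its cost. Then the zones of $J$ met by any tree $T^*$ with $\ell(T^*)\le L$ have total price at most $(1+\varepsilon)L$.*

*Proof.* For each such zone choose a node $u_j\in Z_j$ of $T^*$. Regard the arcs of $T^*$ as line segments, and let $\psi(p)$ be the distance from a point $p$ to the nearest node of $T_0$. Along each arc, $\psi$ is piecewise linear with slopes $\pm1$.

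Fix a shift $b\in\{0,\dots,M-1\}$ and put $\tau_k=q^{kM+b}$ for integer $k$. Call $u_j$ *good* if

$$q\tau_k<\psi(u_j)\le\tau_{k+1}/q\quad\text{for some }k.$$

Each $u_j$ is good for $M-2$ of the $M$ shifts. The layers $\{p\in T^*:\tau_k\le\psi(p)\le\tau_{k+1}\}$ overlap only in sets of zero length.

Let $Y$ be a connected component of layer $k$ containing a good node. We divide $Y$ into connected *pieces* of length at most $3\tau_{k+1}/2$, so that each piece containing a good node can be joined to $T_0$ for at most $2/q$ times its length.

Suppose first that $\ell(Y)<\tau_{k+1}/2$. The path in $T^*$ from the good node to $\mathcal A$ must leave the layer, and $Y$ is too short to reach the level $\tau_{k+1}$. So $Y$ has a point at level $\tau_k$, and $\ell(Y)\ge(q-1)\tau_k$. Take $Y$ as a single piece. Joining it to $T_0$ costs $\tau_k\le2\ell(Y)/q$.

Otherwise put $\sigma=\tau_{k+1}/2$ and cut $Y$ into pieces with lengths between $\sigma$ and $3\sigma$. To do so, root $Y$. While its length exceeds $3\sigma$, take a lowest point with length at least $\sigma$ below it, and detach there branches of total length between $\sigma$ and $2\sigma$. A piece containing a good node can be joined to $T_0$ from that node for at most $\tau_{k+1}/q=2\sigma/q$.

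In each piece containing a good node, choose a maximal set $X$ of good nodes whose mutual distances exceed $\tau_k$. A closed walk around the piece has length at most $3\tau_{k+1}$, so $|X|\le K$. Unused ends of arcs can be trimmed away, so the spur $(X,kM+b)$ costs at most $1+2/q$ times the length of the piece. In particular it costs at most $2L$.

If $u_j$ is a good node of the piece, then (4) gives

$$\tau_k<4r_j/q\le\delta r_j,\qquad r_j<\tau_{k+1}/(q\delta)\le\tau_{k+1}.$$

Since $u_j$ is within $\tau_k$ of $X$, the spur serves $j$. The zones with good nodes therefore have total price at most $(1+2/q)L$. Summing over the shifts bounds the required total by $(1+2/q)LM/(M-2)\le(1+\varepsilon)L$. ∎

Averaging over shifts to obtain components of bounded size is familiar from the work of Borchers and Du (1997). Here the shift is applied to the logarithm of the distance from the backbone.

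## 4 Approximating the Efficient Frontier

It remains to decide which zones the backbone should pass. We separate the zones with $y_j$ near 1 from the others, as Inamdar and Varadarajan (2018) and Chekuri et al. (2019) did for partial set covering. Constraints (1)–(3) are strengthened during rounding, in the manner of Carr et al. (2000).

Let $\Delta\ge1$ bound the number of zones with radii in any one interval $(r,2r]$, $r>0$. A spur serves at most $\Delta'=\Delta M\lceil\log_2q\rceil$ zones. Put $\Lambda=1+\frac12+\dots+\frac1{\Delta'}$.

The algorithm has three variants, (a), (b) and (c). To *test* an inequality means to stop and return it if the input point violates it.

**Algorithm** {Input: the zones, $L$, $C$, a point $(x,y)$ and, in variant (b), a number $t$.}

**Step 1** (Setup)
Test (1)–(3). Set $\mathcal H=\{j: y_j\ge1-\varepsilon\}$ and let $\mathcal L$ contain the other zones.

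**Step 2** (Zones of $\mathcal L$)
Set $J'=\mathcal L$. Perform $\lceil6/\varepsilon\rceil$ rounds. In each, apply Theorem 2.1 to $J'$, keep the tree, and delete from $J'$ the zones it approaches. Let $g$ be the least weight deleted in a round. For the final $J'$, test
$$\sum_{j\in J'}a_jy_j\le6g. \tag{5}$$

**Step 3** (Backbone)
Construct $T_0$ for $\mathcal H$, and then $J$ and the spurs. In variant (c), go to step 5.

**Step 4a** (Spurs, variant (a) only)
While a zone of $J$ is unserved, add a spur of least cost per newly served zone, and set $\pi_j$ equal to this ratio for each newly served $j$. At the end, test
$$\sum_{j\in J}\pi_jy_j\le(1+\varepsilon)\Lambda L. \tag{6}$$

**Step 4b** (Spurs, variant (b) only)
Repeat the following while the spurs added cost less than $(1+\varepsilon)tL$ in total. Let $\rho$ be the greatest ratio of newly served weight to cost among spurs of cost at most $2L$, or $0$ if there are none. Test
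$$\sum_{j\in J\text{ unserved}}a_jy_j\le(1+\varepsilon)\rho L. \tag{7}$$
If $\rho=0$, go to step 5. Otherwise add a spur attaining $\rho$.

**Step 5** (Termination)
Output a spanning tree of the union of the trees and spurs obtained.

**Theorem 4.1.** *Fix $\delta,\varepsilon\in(0,1/2]$. There is a constant $\kappa=O(\varepsilon^{-1}\delta^{-2})$ with the following property. Given $L$ and $C$ such that some tree of length at most $L$ meets zones of weight at least $C$, each of the following can be found in polynomial time:*

*(a) a tree of length at most $((1+\varepsilon)\ln\Delta+\kappa)L$ which approaches zones of weight at least $C$;*

*(b) for a given rational $t\ge0$, a tree of length at most $((1+\varepsilon)t+\kappa)L$ which approaches zones of weight at least $(1-e^{-t})C$;*

*(c) a tree $T$ of length at most $\kappa L$ for which the zones with $d(v_j,T)\le(2+\delta)r_j$ have weight at least $C$.*

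*Proof.* We show first that the output is satisfactory if every test is passed. Steps 2 and 3 use length $O(L\varepsilon^{-1}\delta^{-2})$. Let $G$ be the total weight deleted in step 2. Then $6g\le\varepsilon G$, and each deleted zone has $y_j<1-\varepsilon$. By (5),

$$\sum_{j\in\mathcal L}a_jy_j\le(1-\varepsilon)G+6g\le G .$$

Thus step 2 obtains all the weight that $y$ attributes to $\mathcal L$. Together with (1) and Lemma 3.1, this proves (c).

In variant (a), every zone of $\mathcal H$ is approached, so the total weight approached is at least $C$. By (6), the spurs cost

$$\sum_{j\in J}\pi_j\le\frac{1+\varepsilon}{1-\varepsilon}\Lambda L\le(1+4\varepsilon)(1+\ln\Delta')L .$$

Running the algorithm with $\varepsilon/4$ in place of $\varepsilon$ gives (a).

In variant (b), let $D$ be $\sum_{j\in J}a_jy_j$ less the weight served so far. Since $y_j\le1$, inequality (7) gives $D\le(1+\varepsilon)\rho L$. While $D$ is positive, adding a spur of cost $s$ therefore changes it to

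$$D-\rho s\le D\exp\big(-s/((1+\varepsilon)L)\big).$$

At termination $D$ is at most $e^{-t}$ times its initial value, and the spurs cost at most $(1+\varepsilon)tL+2L$. This proves (b).

Next, let $(x^*,y^*)$ be the incidence vector of the tree in the hypothesis. It satisfies every inequality that can be returned, whatever point was input:

- Inequality (5) follows from Theorem 2.1 applied to the round which deleted weight $g$, because $J'$ only decreases.
- For (6), consider the zones served by any one spur. If $k$ of them are still unserved, any of them served in the next iteration is priced at no more than $1/k$ times the cost of that spur. Their prices thus total at most $\Lambda$ times its cost (Chvátal, 1979), and Lemma 3.2 applies to $\pi/\Lambda$.
- For (7), apply Lemma 3.2 with prices $a_j/\rho$ on the unserved zones and zero elsewhere. If $\rho=0$, use arbitrarily large multiples of $a_j$.

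The inequalities (5)–(7) depend on the input point only through $\mathcal H$. They are finite in number and have polynomial encoding length. With (1)–(3) they define a polytope, which contains $(x^*,y^*)$.

The ellipsoid method finds a point of such a polytope, or proves it empty, with polynomially many separation queries (Grötschel et al., 1988, chapter 6). Answer each query by running the algorithm, and stop if a tree is output. Until then every answer is a valid separating inequality. Since the polytope is not empty, a point passing all the tests is reached in polynomial time. ∎

If the ellipsoid method reports an empty polytope, no tree as in the hypothesis exists. Hence, when only $C$ is prescribed, bisection on $L$ gives the same guarantees relative to the least feasible length.

**Corollary 4.1.** *Fix $\lambda>1$ and $\varepsilon>0$. There is a constant $\kappa$ such that, for any network, any nonincreasing attenuation functions and any attainable pair $(L,C)$, a tree $T$ of each of the following kinds can be found in polynomial time:*

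*(a) $F_\lambda(T)\ge C$ and $\ell(T)\le((1+\varepsilon)\ln n+\kappa)L$;*

*(b) $F_\lambda(T)\ge(1-e^{-t})C$ and $\ell(T)\le((1+\varepsilon)t+\kappa)L$, for a given rational $t\ge 0$;*

*(c) provided $\lambda>2$, $F_\lambda(T)\ge C$ and $\ell(T)\le\kappa L$.*

*Proof.* Let $0=s_0<\dots<s_l$ be the distinct distances from node $i$. For each $s_k$ create a zone centred at $i$ with weight $c_i(h_i(s_k)-h_i(s_{k+1}))$, reading $h_i(s_{l+1})$ as zero. Its radius is $s_k$ rounded up to an integer power of $1+\delta$, or zero if $k=0$. Its node set is the ball of that radius. By telescoping, any tree $T^*$ meets zones of weight at least $F(T^*)$. After zones with the same centre and radius are merged, we may take $\Delta=\lceil 2n/\delta\rceil$.

For (a) and (b), choose $\delta$ with $(1+\delta)^2\le\lambda$. For (c), require $(2+\delta)(1+\delta)\le\lambda$. If Theorem 4.1 credits $T$ with the zone arising from $s_k$, then $s_k\ge d(i,T)/\lambda$. The zones centred at $i$ with this property weigh at most $c_ih_i(d(i,T)/\lambda)$ in total. Thus $F_\lambda(T)$ is at least the weight credited. ∎

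Two special cases may be noted. In the classical model with integer arc lengths and a fixed positive integer $S$, choosing $\lambda<1+1/S$ makes $F_\lambda=F$, so (a) and (b) hold with no stretch. For a group Steiner instance with $m$ groups, take each radius to be the diameter of the group. Theorem 4.1 then gives a tree passing within $\delta$ diameters of every group, with length at most $(1+\varepsilon)\ln m+\kappa$ times the exact optimum.

## 5 Lower Bounds and Unstretched Cover

Dinur and Steurer (2014) proved that, for every $\eta>0$, it is NP-hard to approximate set covering within $(1-\eta)\ln N$, where $N$ is the size of the instance. The usual reduction shows that the leading terms above cannot be improved.

**Theorem 5.1.** *Fix $1<\lambda<2$ and $0<\eta<1$. Unless P = NP, the length factor in Corollary 4.1(a) cannot be replaced by $(1-\eta)\ln n+O(1)$. Nor, for any fixed $t>0$, can the factor in (b) be replaced by $(1-\eta)t$. This holds in the classical model with unit arc lengths and $S=1$.*

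*Proof.* Take a set covering instance with ground set $U$ and optimum $k$, trying every value of $k$. Join $\mathcal A$ to one node for each set, and join each set to nodes representing its elements. Only the elements have population, one unit each. The pair $(k,|U|)$ is attainable.

Since $\lambda<2$, a tree covers an element with stretch $\lambda$ only if it contains a set to which that element belongs. The number of sets it contains is at most its length. This proves the first assertion.

For the second, apply the supposed algorithm repeatedly to the uncovered elements. None remains after $\lfloor(\ln|U|)/t\rfloor+1$ rounds, and at most $(1-\eta)(\ln|U|+t)k$ sets have been used. ∎

Finally, suppose that no stretch is allowed and all nodes share a fixed attenuation function $h$ with $h(0)=1$. Assume that $h$ is computable and takes rational values at rational points. Rounding $h$ within a constant factor does not affect the next result. Call $h$ *doubling* if there is a constant $D$ with $h(2x)\ge h(x)/D$ for all $x>0$. Inverse powers $(1+x)^{-\alpha}$ are doubling, whereas exponential decay and the step function are not.

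Gap-ETH is the hypothesis that, for some $\eta>0$, no randomized subexponential algorithm distinguishes satisfiable 3-SAT formulae from those in which at most a fraction $1-\eta$ of the clauses can be satisfied. Assuming it, Manurangsi (2020, Corollary 2) proved the following for every $\eta>0$ and every function $\phi$. No algorithm running in time $\phi(k)N^{o(k)}$ finds $k$ sets covering a fraction $1-1/e+\eta$ of a ground set, even when some $k$ sets are promised to cover all of it.

**Theorem 5.2.** *Let $h$ be as above. If $h$ is doubling, there are a constant $\Gamma$ and a polynomial algorithm which, for every attainable $(L,C)$, finds a tree with $\ell(T)\le\Gamma L$ and $F(T)\ge C/\Gamma$. If $h$ is not doubling and Gap-ETH holds, no such constant and algorithm exist.*

*Proof.* If $h$ is doubling then $F(T)\ge F_4(T)/D^2$, and Corollary 4.1(c) applies.

For the converse we use a recursive construction in the spirit of Halperin and Krauthgamer (2003). Suppose the algorithm exists for an integer $\Gamma\ge1$. Put $\gamma=1/(8\Gamma^2)$, choose $H$ with $(1-\gamma)^H\le\gamma$, and set

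$$\omega_i=2\gamma^2(1-\gamma)^i\quad(1\le i<H),\qquad\omega_H=(1-\gamma)^H .$$

Then $\sum\omega_i\le3\gamma$. Take a family of subsets of $U$, some $k$ of which cover $U$, and an integer $\nu\ge\max_ik^i/\omega_i$.

There is a rational $S>0$ with $h((1+1/\nu)S)<\gamma h(S)$. Otherwise, since $(1+1/\nu)^{2\nu}\ge4$, we would have $h(4x)\ge\gamma^{2\nu}h(x)$ for all rational $x>0$, and monotonicity would make $h$ doubling. Such an $S$ can be found by enumeration in time depending only on $k$.

Form a tree whose nodes are the sequences of at most $H$ sets, with the empty sequence as anchor. Arcs entering depth $i$ have length $S\omega_i/k^i$. For each $(u_1,\dots,u_H)\in U^H$ add a *client* of population 1. Join it by an arc of length $S$ to every leaf $(Q_1,\dots,Q_H)$ with $u_i\in Q_i$ for all $i$. Other nodes have no population. The instance, including the required values of $h$, is built in time $\phi(k)N^{O(H)}$ for some $\phi$. The sequences formed from $k$ covering sets show that

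$$L=S\sum\omega_i,\qquad C=|U|^Hh(S)$$

is an attainable pair.

The algorithm returns a tree $T$ with $\ell(T)\le3\gamma\Gamma S<S$, so $T$ contains no client. A client not adjacent to $T$ is at distance at least $(1+1/\nu)S$ from it. Hence a fraction at least $1/\Gamma-\gamma$ of the clients are adjacent to $T$.

Say that a node $v$ of $T$ at depth $i$ *accepts* $(u_{i+1},\dots,u_H)$ if $T$ has a depth-$H$ node at or below $v$ with $u_l\in Q_l$ for all $l>i$. Let $p(v)$ be the fraction of tuples accepted. Thus $p=1$ at depth $H$, and $p(\mathcal A)\ge1/\Gamma-\gamma$.

For $i<H$ and $z\in U^{H-i-1}$, let $\mathcal F(v,z)$ consist of the sets leading from $v$ to children in $T$ which accept $z$. Write $\operatorname{cov}(\mathcal F)$ for the fraction of $U$ covered by $\mathcal F$. Suppose that all these families satisfy

$$\operatorname{cov}(\mathcal F)\le2\gamma^2+(1-\gamma)|\mathcal F|/k. \tag{8}$$

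Averaging over $z$ gives $p(v)\le2\gamma^2+\frac{1-\gamma}{k}\sum p(v')$, the sum being over the children of $v$ in $T$. Expanding this from the anchor gives

$$p(\mathcal A)\le2\gamma^2+\ell(T)/S\le2\gamma^2+3\gamma\Gamma<1/\Gamma-\gamma,$$

a contradiction. A family $\mathcal F$ violating (8) can therefore be found by inspecting all pairs $(v,z)$.

Put $\theta=|\mathcal F|/k$. If $\theta>1$, assign each covered element to one set containing it and keep the $k$ sets receiving most. They cover a fraction at least $\operatorname{cov}(\mathcal F)/\theta>1-\gamma\ge7/8$.

If $\theta\le1$, note that

$$1-e^{-\theta}-(1-\gamma)\theta\le\gamma+(1-\gamma)\ln(1-\gamma)\le\gamma^2 .$$

So $\mathcal F$ leaves a fraction less than $e^{-\theta}-\gamma^2$ uncovered. Add $k-|\mathcal F|$ sets greedily. Each covers at least a fraction $1/k$ of what remains, so the uncovered fraction falls below $(e^{-\theta}-\gamma^2)e^{-(1-\theta)}\le(1-\gamma^2)/e$. Since $H$ and $\gamma$ are constants, both cases contradict Manurangsi's theorem. ∎

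## 6 Conclusion

On a general network, any fixed stretch of the service distances allows every point of the covering tree frontier to be approximated at the rate of ordinary set covering. Up to a factor $1+\varepsilon$ and an additive constant, this rate is optimal for stretches below 2 unless P = NP. Above 2, the full cover can be matched at a constant multiple of the length. Without stretch, and assuming Gap-ETH, constant guarantees are available for inverse power attenuation but not for exponential attenuation.

For a stretch of exactly 2, the logarithmic upper bound holds but no matching lower bound has been shown. The exponent in the enumeration of spurs grows rapidly as $\varepsilon$ and $\delta$ decrease, and no claim of practical efficiency is made for variants (a) and (b). Variant (c) requires no such enumeration.
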